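\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Regularized Stochastic Gradient Descent with Operator-valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

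\begin{document}

\maketitle

\begin{abstract}
We study regularized stochastic gradient descent (SGD) for regression with outputs in a Hilbert space. Yang and Shi obtained convergence rates for the prediction and estimation errors of its last iterate, in the online and finite-horizon settings, in expectation and with high probability. We give one short proof of all these results. The covariance of the iterate is dominated by a polynomial in the covariance operator of the features, and this yields the rates in expectation. When the samples are revealed in reverse order, the same estimate shows that the centered iterate is the endpoint of a martingale of bounded mean oscillation, and this yields the rates with high probability. The proof needs no kurtosis condition, regularization path, truncation or Bernstein inequality. It also removes the logarithms of the sample size from the fixed-time bounds and improves the high-probability estimation rate for targets of low regularity.
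\end{abstract}

\section{Introduction}\label{introduction}

Let $\X$ be a Polish space and $\Y$ a real separable Hilbert space. This paper concerns the regression model
\begin{equation}\label{model}
y=h^\dagger(x)+\epsilon,\qquad \be[\epsilon\,|\,x]=0,\qquad \be\big[\|\epsilon\|_\Y^2\,\big|\,x\big]\le\sigma^2,
\end{equation}
for a random pair $(x,y)\in\X\times\Y$. Centered noise of finite variance that is independent of $x$ is a special case. The operator $h^\dagger$ is to be learned from independent copies $z_t=(x_t,y_t)$ of $(x,y)$, within a vector-valued reproducing kernel Hilbert space (RKHS) $\H$ of the following kind.

\begin{assumption}\label{a1}
The reproducing kernel of $\H$ is $K(x,x')=\K(x,x')I$, where $\K$ is a continuous scalar kernel on $\X$ and $\sup_{x}\K(x,x)\le\kappa^2$ for some $\kappa>0$.
\end{assumption}

Regularized SGD starts at $h_1=0$ and performs the updates
\begin{equation}\label{sgd}
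h_{t+1}=h_t-\eta_t\big(K(x_t,\cdot)(h_t(x_t)-y_t)+\lambda_th_t\big),\qquad 1\le t\le T.
\end{equation}
With $\E(h)=\be\|h(x)-y\|_\Y^2$, its prediction error is $\E(h_{T+1})-\E(h^\dagger)$ and its estimation error is $\|h_{T+1}-h^\dagger\|_\H^2$. The step sizes $\eta_t$ and regularization parameters $\lambda_t$ are chosen in one of two ways.

\textbf{The finite-horizon setting.} Both are constant during the run: $\eta_t=\eta_\star T^{-\theta_3}$ and $\lambda_t=\lambda_\star T^{-\theta_4}$, with $\theta_3\in(0,1)$, $\theta_4>0$, $\eta_\star>0$ and $\lambda_\star\ge0$.

\textbf{The online setting.} Neither depends on $T$: $\eta_t=\bar\eta(t+t_0)^{-\theta_1}$ and $\lambda_t=\bar\lambda(t+t_0)^{-\theta_2}$, with $\theta_1\in(0,1)$, $\theta_2=1-\theta_1$ and $\bar\eta,\bar\lambda,t_0>0$.

For scalar outputs, iteration \eqref{sgd} was analyzed by \citet{smale2006} and \citet{tarres2014}, and its unregularized version by \citet{ying2008} and \citet{guo2019}. For outputs in a Hilbert space, \citet{griebel2023} proved capacity-independent bounds on the expected estimation error, and \citet{shi2024} studied unregularized SGD in expectation. The results that we reprove are those of \citet{yang2025a}. They form eight theorems, one for each choice of setting, error and mode of convergence, with two corollaries that are uniform in time. Later work treats unregularized SGD with general Mercer kernels \citep{yang2025b}, encoder--decoder models \citep{shi2026}, and regularization confined to an initial phase \citep{kahale2026}. We know of no other proof of the full set of results.

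Our argument has three steps. First, we center the iterate at its mean and bound its covariance in the semidefinite order, crudely and then sharply. This two-pass device is due to \citet{jain2017}; see \citet{ge2019} and \citet{wu2022} for decaying step sizes. Second, we estimate the two resulting scalar recursions by the standard method of splitting time in half \citep{bach2011}. Third, we read the centered iterate as a martingale in reversed time. This representation is used by \citet{tarres2014}, and by \citet[Section 9]{yang2025a} for a preliminary bound on the iterates. Our main observation is that the remainder of this martingale is an earlier centered iterate multiplied by an independent contraction. The covariance estimate therefore bounds its conditional second moments, and the stopping argument of \citet{john1961}, in its martingale form \citep{garsia1973}, gives exponential tails. \citet{le2022} uses the John--Nirenberg inequality in a similar way to strengthen error bounds for numerical schemes.

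Section \ref{results} states the theorems, and Section \ref{discussion} checks that they contain those of \citet{yang2025a}. The proofs occupy Sections \ref{decomposition}--\ref{prob}. Their only outside tools are the spectral theorem and Doob's maximal inequality.

\section{Main Results}\label{results}

Let $\H_\K$ be the (separable) RKHS of $\K$, and set $\phi(x)=\K(x,\cdot)$ and $C=\be[\phi(x)\otimes\phi(x)]$, where $(f\otimes g)g'=\langle g,g'\rangle f$. Then $\|\phi(x)\|_{\H_\K}\le\kappa$, and $C$ is positive with $\Tr(C)\le\kappa^2$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $\preceq$ is the semidefinite order.

We use the standard identification of the space $\B_\HS(\H_\K,\Y)$ of Hilbert--Schmidt operators with $\H$, given by $H\mapsto h=H\phi(\cdot)$ \citep{carmeli2010}. This map sends $y\otimes\phi(x)$ to $K(x,\cdot)y$. It is unitary because these two families have dense spans and the same inner products $\K(x,x')\langle y,y'\rangle_\Y$. Let $H_t$ correspond to $h_t$.

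\subsection{Assumptions}

\begin{assumption}[Regularity]\label{a2}
We have $h^\dagger=H^\dagger\phi(\cdot)$, where $H^\dagger=S^\dagger C^r$ for some $r>0$ and $S^\dagger\in\B_\HS(\H_\K,\Y)$.
\end{assumption}

\begin{assumption}[Spectral decay]\label{a3}
$\Tr(C^s)<\infty$ for some $s\in(0,1]$.
\end{assumption}

The last assumption enters only the high-probability results. When it holds, we take $\sigma=M_\rho$ in \eqref{model}.

\begin{assumption}[Bounded outputs]\label{a4}
$\|y\|_\Y\le M_\rho$ almost surely.
\end{assumption}

In both settings we require throughout that
\begin{equation}\label{step}
\eta_1(\kappa^2+\lambda_1)\le1.
\end{equation}
For $\alpha\in\{0,\frac12\}$, define
\[
e_\alpha(T)=\|(H_{T+1}-H^\dagger)C^\alpha\|_\HS^2.
\]
Then $e_0(T)$ is the estimation error. Since $\E(h)-\E(h^\dagger)=\be\|(H-H^\dagger)\phi(x)\|_\Y^2$, the prediction error is $e_{1/2}(T)$. Our bounds are sums of a bias term and a variance term,
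\begin{equation}\label{BV}
B_\alpha(t)=(t\eta_t)^{-2(r+\alpha)}+\lambda_t^{2\min\{r+\alpha,1\}},
\qquad
V_\alpha(t)=\eta_t(t\eta_t)^{(1-2\alpha)s}.
\end{equation}
The symbol $\lesssim$ hides a constant that depends only on $r,s,\kappa,\sigma$, on upper bounds for $\Tr(C^s)$ and $\|S^\dagger\|_\HS$, and on $(\bar\eta,\bar\lambda,\theta_1,t_0)$ or $(\eta_\star,\lambda_\star,\theta_3,\theta_4)$. It never depends on $t$, $T$ or the confidence level $\delta$.

\subsection{Error Bounds in Expectation}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{step} hold. In the online setting, let $\bar\eta\bar\lambda>\theta_1-\frac12$. Then, for $T\ge1$ and $\alpha\in\{0,\frac12\}$,
\[
\be[e_\alpha(T)]\lesssim B_\alpha(T)+V_\alpha(T).
\]
\end{theorem}

To express the rates for both settings at once, put
\[
(N,\theta,\bar r)=
\begin{cases}
(T+t_0,\ \theta_1,\ \min\{r,1-\alpha\}) & \text{in the online setting},\\
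(T,\ \theta_3,\ r) & \text{in the finite-horizon setting}.
\end{cases}
\]

\begin{corollary}\label{cor1}
Under the hypotheses of Theorem \ref{thm1}, choose $\alpha$, $\theta$ and $\gamma$ from one of the rows
\[
\begin{array}{llll}
\text{\rm(a)}\quad & \alpha=\frac12, & \theta=\dfrac{2\bar r+1}{2\bar r+2}, & \gamma=\dfrac{2\bar r+1}{2\bar r+2};\\[12pt]
\text{\rm(b)} & \alpha=0, & \theta=\dfrac{2\bar r+s}{1+2\bar r+s},\quad & \gamma=\dfrac{2\bar r}{1+2\bar r+s};\\[12pt]
\text{\rm(c)} & \alpha=0\ \ (\text{if }2r+s\le1),\quad & \theta=\dfrac{1+2r+s}{3+2r+s}, & \gamma=\dfrac{4r}{3+2r+s}.
\end{array}
\]
In the finite-horizon setting, let $\theta_4\ge\gamma/(2\min\{r+\alpha,1\})$. Then $\be[e_\alpha(T)]\lesssim N^{-\gamma}$.
\end{corollary}

\subsection{High-probability Error Bounds}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{step} hold. In the online setting, let $\bar\eta\bar\lambda\ge\theta_1/2$. Then, for $T\ge1$, $\alpha\in\{0,\frac12\}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
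\[
e_\alpha(T)\lesssim B_\alpha(T)+V_\alpha(T)\log^2\frac2\delta.
\]
\end{theorem}

\begin{corollary}\label{cor2}
Under the hypotheses of Theorem \ref{thm2}, choose the parameters as in Corollary \ref{cor1}.
\begin{itemize}
\item[(1)] For each $T\ge1$, with probability at least $1-\delta$, we have $e_\alpha(T)\lesssim N^{-\gamma}\log^2\frac2\delta$.
\item[(2)] In the online setting, with probability at least $1-\delta$, we have $e_\alpha(T)\lesssim N^{-\gamma}\log^2N\,\log^2\frac2\delta$ for all $T\ge1$ simultaneously. In particular, $e_\alpha(T)\to0$ almost surely.
\end{itemize}
\end{corollary}

\section{Discussion}\label{discussion}

\noindent\textbf{Recovering the theorems of Yang and Shi.}
The table lists the main results of \citet{yang2025a}, in their numbering, against the row of Corollary \ref{cor1} that has the same parameter choices and the same exponent $\gamma$.

\begin{center}
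\begin{tabular}{llll}
\toprule
Setting & Row & In expectation & With high probability\\
\midrule
Online & (a) & Theorem 2.3 & Theorem 2.7, Corollary 2.8\\
 & (b) & Theorem 2.4 & Theorem 2.9(2), Corollary 2.10\\
 & (c) & & Theorem 2.9(1), Corollary 2.10\\
Finite-horizon & (a) & Theorem 2.5 & Theorem 2.11\\
 & (b) & Theorem 2.6 & Theorem 2.12(2)\\
 & (c) & & Theorem 2.12(1)\\
\bottomrule
\end{tabular}
\end{center}

Their hypotheses imply ours. They assume independent noise, Assumptions \ref{a1}--\ref{a3}, and Assumption \ref{a4} for the high-probability results. Each of their step-size conditions, $(t_0+1)^{\theta_1}\ge\bar\eta(\kappa^2+\bar\lambda)$ and $\eta_\star(\kappa^2+\lambda_\star)\le1$, gives \eqref{step}. Their online high-probability results require $\bar\eta\bar\lambda>\theta_1$. Their online results in expectation require $\bar\eta\bar\lambda>\theta_2\min\{r,1\}$. This suffices because $\theta_1-\frac12$ equals $\theta_2\bar r$ in row (a) and $\theta_2(\bar r-\frac{1-s}2)$ in row (b).

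Our conclusions imply theirs. Each of their bounds contains a term equal to ours times nonnegative powers of $\log N$ and $\log\frac2\delta$. These logarithms are bounded away from zero, since $t_0>0$ and their finite-horizon results have $T\ge2$. Our constants depend on no additional quantities.

\medskip
\noindent\textbf{Relation to the original analysis.}
The original proof compares $H_t$ with the regularization path and estimates approximation, initial, drift and sample errors separately. In expectation it uses a kurtosis condition on $\phi(x)$, together with an induction on the risk that needs a large $t_0$ or a small $\eta_\star$. In high probability it applies a Hilbert-space Bernstein inequality twice, with a union bound and a truncation in between. Most of these steps are carried out once for each setting, and they take more than twenty auxiliary statements. Here the settings differ only in the values of two exponents in \eqref{schedule}, and both modes of convergence come from the single estimate \eqref{key}.

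\medskip
\noindent\textbf{Sharper conclusions.}
The kurtosis condition and the extra restrictions on $t_0$ and $\eta_\star$ are not needed. No factor $\log N$ occurs at a fixed time, and $\log^4\frac2\delta$ becomes $\log^2\frac2\delta$. Row (b) now holds with high probability for every $r>0$, and its exponent exceeds that of row (c) when $2r+s<1$. We include row (c) only to recover the original statements. Finally, $\lambda_\star=0$ is allowed, so the finite-horizon tail bounds also cover unregularized SGD.

\section{Error Decomposition}\label{decomposition}

Write $\phi_t=\phi(x_t)$ and $C_t=\phi_t\otimes\phi_t$, and let
\[
A_t=I-\eta_t(C_t+\lambda_tI),\qquad a_t(u)=1-\eta_t(u+\lambda_t).
\]
Iteration \eqref{sgd} becomes $H_1=0$ and $H_{t+1}=H_tA_t+\eta_t\,y_t\otimes\phi_t$. The sequences $\eta_t$ and $\lambda_t$ are nonincreasing, so \eqref{step} gives
\begin{equation}\label{contraction}
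0\preceq A_t\preceq(1-\eta_t\lambda_t)I,\qquad \be A_t=a_t(C),\qquad a_t\ge0\ \text{ on }[0,\kappa^2].
\end{equation}
The mean and the covariance of the iterates will be described by the polynomials
\begin{equation}\label{pq}
p_0=1,\quad p_t(u)=a_t(u)p_{t-1}(u)+\eta_t\lambda_t;
\qquad
q_0=0,\quad q_t(u)=a_t(u)^2q_{t-1}(u)+\eta_t^2u.
\end{equation}
By induction, $0\le p_t\le1$ and $q_t\ge0$ on $[0,\kappa^2]$, and $q_t(0)=0$.

Let $R_t=H_{t+1}-\be H_{t+1}$ be the fluctuation after $t$ samples, and put
\[
g_t=y_t-(\be H_t)\phi_t,\qquad \xi_t=g_t\otimes\phi_t-\be[g_t\otimes\phi_t].
\]
Note that $(A_t,\xi_t)$ is a function of $z_t$ alone, while $R_{t-1}$ is a centered function of $z_1,\dots,z_{t-1}$.

\begin{lemma}\label{lem:dec}
We have $R_0=0$ and
\begin{equation}\label{dec}
H_{t+1}-H^\dagger=-H^\dagger p_t(C)+R_t\quad(t\ge0),\qquad R_t=R_{t-1}A_t+\eta_t\xi_t\quad(t\ge1).
\end{equation}
\end{lemma}

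\begin{proof}
Since $H_t$ is independent of $z_t$ and $\be[y_t\otimes\phi_t]=H^\dagger C$, we have $\be H_{t+1}=(\be H_t)a_t(C)+\eta_tH^\dagger C$. Equivalently,
\[
H^\dagger-\be H_{t+1}=(H^\dagger-\be H_t)a_t(C)+\eta_t\lambda_tH^\dagger,
\]
and induction gives $H^\dagger-\be H_{t+1}=H^\dagger p_t(C)$. For the second identity, subtract the mean from both sides of $H_{t+1}=R_{t-1}A_t+(1-\eta_t\lambda_t)\be H_t+\eta_t\,g_t\otimes\phi_t$.
\end{proof}

\section{Intermediate Estimates for Error Analysis}\label{estimates}

The hypotheses of Theorem \ref{thm1} are in force in this section.

\subsection{Bounding the Covariance}

Let $\Sigma_t=\be[R_t^*R_t]$, a positive trace-class operator on $\H_\K$, and let $v^2=\sigma^2+\kappa^2\|H^\dagger\|^2$. Since $\|H^\dagger\|\le\kappa^{2r}\|S^\dagger\|_\HS$, we have $v\lesssim1$.

\begin{proposition}\label{prop:cov}
For $0\le t\le T$, we have $\Sigma_t\preceq2v^2q_t(C)$.
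\end{proposition}

\begin{proof}
By \eqref{dec}, $g_t=\epsilon_t+H^\dagger p_{t-1}(C)\phi_t$, so $\be[\|g_t\|_\Y^2\,|\,x_t]\le v^2$. Hence, for $f\in\H_\K$,
\[
\be\|\xi_tf\|_\Y^2\le\be\big[\|g_t\|_\Y^2\langle\phi_t,f\rangle^2\big]\le v^2\langle Cf,f\rangle .
\]
Expand $R_t^*R_t$ using \eqref{dec}. The cross terms have mean zero, because $R_{t-1}$ is centered and independent of $(A_t,\xi_t)$. Thus
\begin{equation}\label{covrec}
\Sigma_t\preceq\be[A_t\Sigma_{t-1}A_t]+v^2\eta_t^2C.
\end{equation}

We first show by induction that $\Sigma_t\preceq v^2\kappa^{-2}I$, starting from $\Sigma_0=0$. By \eqref{contraction}, $\be A_t^2\preceq\be A_t\preceq I-\eta_tC$. If the claim holds at time $t-1$, then \eqref{covrec} and $\eta_t\kappa^2\le1$ give
\[
\Sigma_t\preceq v^2\kappa^{-2}(I-\eta_tC)+v^2\eta_t^2C\preceq v^2\kappa^{-2}I.
\]

It follows that $C_t\Sigma_{t-1}C_t=\langle\Sigma_{t-1}\phi_t,\phi_t\rangle C_t\preceq v^2C_t$. Since $A_t=a_t(C)-\eta_t(C_t-C)$,
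\[
\be[A_t\Sigma_{t-1}A_t]=a_t(C)\Sigma_{t-1}a_t(C)+\eta_t^2\big(\be[C_t\Sigma_{t-1}C_t]-C\Sigma_{t-1}C\big)
\preceq a_t(C)\Sigma_{t-1}a_t(C)+v^2\eta_t^2C.
\]
So \eqref{covrec} yields $\Sigma_t\preceq a_t(C)\Sigma_{t-1}a_t(C)+2v^2\eta_t^2C$. The proposition follows by induction from \eqref{pq}.
\end{proof}

\subsection{Bounding the Scalar Recursions}

Set $(\nu,b)=(\theta_1,\bar\eta\bar\lambda)$ in the online setting and $(\nu,b)=(0,0)$ in the finite-horizon setting. In both cases $2b-2\nu>-1$, and for $1\le i\le t\le T$,
\begin{equation}\label{schedule}
\eta_t\le\eta_i\le(t/i)^\nu\eta_t,\qquad \lambda_i\le(t/i)\lambda_t,\qquad
w_{i,t}:=\prod_{j=i+1}^t(1-\eta_j\lambda_j)\lesssim(i/t)^b.
\end{equation}
This is immediate in the finite-horizon setting. In the online setting it follows from $\frac{t+t_0}{i+t_0}\le\frac ti$ and
\[
w_{i,t}\le\exp\Big(-\sum_{j=i+1}^t\frac b{j+t_0}\Big)\le\Big(\frac{i+t_0+1}{t+t_0+1}\Big)^b\le(t_0+2)^b(i/t)^b.
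\]

\begin{lemma}\label{lem:scalar}
Uniformly in $0<u\le\kappa^2$ and $1\le t\le T$,
\[
p_t(u)\le e^{-ut\eta_t/2}+\min\{1,2\lambda_t/u\},\qquad q_t(u)\lesssim\eta_t\min\{1,ut\eta_t\}.
\]
\end{lemma}

\begin{proof}
Unroll \eqref{pq} and use $0\le a_j(u)\le1-\eta_j\lambda_j$, \eqref{schedule} and $2b-2\nu>-1$ to get
\begin{equation}\label{small}
q_t(u)\le u\sum_{i=1}^t\eta_i^2w_{i,t}^2\lesssim u\eta_t^2\sum_{i=1}^t(i/t)^{2b-2\nu}\lesssim ut\eta_t^2.
\end{equation}

Now let $n=\lfloor t/2\rfloor$. For $n<j\le t$ we have $\eta_t\le\eta_j\le2\eta_t$, $\lambda_j\le2\lambda_t$ and $0\le a_j(u)\le1-\eta_ju$. Hence, by \eqref{pq}, both $(f_j,m)=(p_j(u),2\lambda_t/u)$ and $(f_j,m)=(q_j(u),2\eta_t)$ satisfy $f_j-m\le(1-\eta_ju)(f_{j-1}-m)$. Iterating over these $t-n\ge t/2$ steps gives
\[
f_t\le m+f_ne^{-ut\eta_t/2}.
\]
As $p_n(u)\le1$ and $p_t(u)\le1$, this proves the bound on $p_t$. For $q_t$, either $n=0$ and $q_n=0$, or $n\ge t/3$ and \eqref{small} gives $q_n(u)\lesssim un\eta_n^2\lesssim ut\eta_t^2$. Therefore $q_t(u)\lesssim\eta_t(1+ut\eta_te^{-ut\eta_t/2})\lesssim\eta_t$. Together with \eqref{small}, this proves the bound on $q_t$.
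\end{proof}

\subsection{Bounding Bias and Variance}

\begin{proposition}\label{prop:key}
Let $\alpha\in\{0,\frac12\}$ and $1\le t\le T$. Then $\|H^\dagger p_t(C)C^\alpha\|_\HS^2\lesssim B_\alpha(t)$. Moreover, uniformly over deterministic bounded operators $P$ on $\H_\K$,
\begin{equation}\label{key}
\be\|R_tPC^\alpha\|_\HS^2\lesssim\|P\|^2\,V_\alpha(t).
\end{equation}
\end{proposition}

\begin{proof}
Put $\beta=r+\alpha$. By Lemma \ref{lem:scalar}, for $0<u\le\kappa^2$,
\[
u^\beta p_t(u)\le u^\beta e^{-ut\eta_t/2}+u^\beta(2\lambda_t/u)^{\min\{\beta,1\}}\lesssim(t\eta_t)^{-\beta}+\lambda_t^{\min\{\beta,1\}}.
\]
Since $H^\dagger p_t(C)C^\alpha=S^\dagger C^\beta p_t(C)$, the first claim follows from the spectral theorem.

Proposition \ref{prop:cov}, Lemma \ref{lem:scalar} and the inequality $\min\{1,ut\eta_t\}\le(ut\eta_t)^s$ give
\[
\|\Sigma_t\|\lesssim\eta_t=V_{1/2}(t),\qquad \Tr(\Sigma_t)\lesssim\eta_t(t\eta_t)^s\,\Tr(C^s)\lesssim V_0(t).
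\]
The left side of \eqref{key} equals $\|\Sigma_t^{1/2}PC^\alpha\|_\HS^2$. This is at most $\|\Sigma_t\|\|P\|^2\Tr(C)$ if $\alpha=\frac12$, and at most $\Tr(\Sigma_t)\|P\|^2$ if $\alpha=0$.
\end{proof}

\section{Convergence Analysis in Expectation}\label{expected}

\begin{proof}[Proof of Theorem \ref{thm1}]
Since $R_T$ is centered, \eqref{dec} gives $\be[e_\alpha(T)]=\|H^\dagger p_T(C)C^\alpha\|_\HS^2+\be\|R_TC^\alpha\|_\HS^2$. Apply Proposition \ref{prop:key} with $t=T$ and $P=I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The quantities $\eta_T$ and $T\eta_T$ are of exact order $N^{-\theta}$ and $N^{1-\theta}$, and $2(\bar r+\alpha)(1-\theta)=\gamma$ in each row. In the online setting $\lambda_T=\bar\lambda N^{-(1-\theta)}$, so $B_\alpha(T)\lesssim N^{-\gamma}$. In the finite-horizon setting the same bound holds by the condition on $\theta_4$. Next, $V_\alpha(T)\lesssim N^{-\gamma'}$ with $\gamma'=\theta-(1-2\alpha)s(1-\theta)$. In rows (a) and (b) we have $\gamma'=\gamma$, and in row (c) we have $\gamma'=\frac{1+2r-s}{3+2r+s}\ge\gamma$. Thus
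\begin{equation}\label{rate}
B_\alpha(T)+V_\alpha(T)\lesssim N^{-\gamma},
\end{equation}
and Theorem \ref{thm1} gives the result.
\end{proof}

\section{Convergence Analysis in High Probability}\label{prob}

We need the following form of the John--Nirenberg inequality, and we include its classical proof.

\begin{lemma}\label{lem:JN}
Let $(X_k,\F_k)_{k=0}^T$ be a martingale in a separable Hilbert space with $X_0=0$, and let $D>0$. Suppose that, almost surely for $0\le k<T$,
\[
\|X_{k+1}-X_k\|\le D,\qquad \be\big[\|X_T-X_k\|^2\,\big|\,\F_k\big]\le D^2.
\]
Then, for $\delta\in(0,1)$, we have $\|X_T\|\le5D\log\frac2\delta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $X^*=\max_k\|X_k\|$ and $\ell\ge0$. Let $E_k\in\F_k$ be the event that $k$ is the first index with $\|X_k\|>\ell$. On $E_k$ we have $\|X_k\|\le\ell+D$, so $X^*>\ell+3D$ forces $\max_{j\ge k}\|X_j-X_k\|>2D$. Doob's maximal inequality for the nonnegative submartingale $(\mathbf 1_{E_k}\|X_j-X_k\|^2)_{j\ge k}$ gives
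\[
\bp\big(E_k\cap\{X^*>\ell+3D\}\big)\le\frac{\be[\mathbf 1_{E_k}\|X_T-X_k\|^2]}{4D^2}\le\frac{\bp(E_k)}4.
\]
Summing over $k$, we get $\bp(X^*>\ell+3D)\le\frac14\bp(X^*>\ell)$. Hence $\bp(X^*>3Dm)\le4^{-m}$ for every integer $m\ge0$. Take $m=\lceil\log_4\frac1\delta\rceil$, for which $3m\le3\log_4\frac4\delta\le5\log\frac2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
In both settings we now have $2b\ge\nu$. As $\nu<1$, this implies $2b-2\nu>-1$, so Section \ref{estimates} applies.

Let $P_t=A_{t+1}\cdots A_T$, with $P_T=I$. By \eqref{contraction}, $\|P_t\|\le w_{t,T}$. By \eqref{schedule}, $t\eta_t\le T\eta_T$ and
\begin{equation}\label{forget}
\|P_t\|^2\,V_\alpha(t)\lesssim(t/T)^{2b-\nu}\,V_\alpha(T)\le V_\alpha(T),\qquad 1\le t\le T.
\end{equation}
Iterating \eqref{dec} gives $R_T=R_tP_t+\sum_{i=t+1}^T\eta_i\xi_iP_i$ for $0\le t\le T$. We reveal the samples from last to first, setting
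\[
\F_k=\sigma(z_{T-k+1},\dots,z_T),\qquad X_k=\sum_{i=T-k+1}^T\eta_i\xi_iP_iC^\alpha,\qquad 0\le k\le T.
\]
Then $X_k$ is $\F_k$-measurable, $X_0=0$ and $X_T=R_TC^\alpha$. For $0\le k<T$ and $t=T-k$,
\[
X_{k+1}-X_k=\eta_t\xi_tP_tC^\alpha,\qquad X_T-X_k=R_tP_tC^\alpha.
\]
Here $P_t$ is $\F_k$-measurable, while $\xi_t$ and $R_t$ are centered and independent of $\F_k$. So $(X_k)$ is a martingale in $\B_\HS(\H_\K,\Y)$, and we may apply \eqref{key} conditionally on $\F_k$ with $P=P_t$. With \eqref{forget}, this gives
\[
\be\big[\|X_T-X_k\|_\HS^2\,\big|\,\F_k\big]\lesssim\|P_t\|^2\,V_\alpha(t)\lesssim V_\alpha(T).
\]
For the increments, $\be H_t=H^\dagger(I-p_{t-1}(C))$ and Assumption \ref{a4} give $\|\xi_t\|_\HS\le2\kappa(M_\rho+\kappa\|H^\dagger\|)$. Also $\eta_t^2\lesssim\eta_t^{1+(1-2\alpha)s}\le V_\alpha(t)$, because $\eta_t\le\kappa^{-2}$ and $s\le1$. By \eqref{forget} again,
\[
\|X_{k+1}-X_k\|_\HS^2\lesssim\|P_t\|^2\,V_\alpha(t)\lesssim V_\alpha(T).
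\]
Lemma \ref{lem:JN} therefore applies with $D^2$ a constant multiple of $V_\alpha(T)$. It gives $\|R_TC^\alpha\|_\HS^2\lesssim V_\alpha(T)\log^2\frac2\delta$ with probability at least $1-\delta$. The theorem follows from \eqref{dec} and the bias bound in Proposition \ref{prop:key}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Part (1) follows from Theorem \ref{thm2} and \eqref{rate}. For part (2), apply part (1) at each $T\ge1$ with $\delta/(T(T+1))$ in place of $\delta$. These failure probabilities sum to $\delta$, and $\log\frac{2T(T+1)}\delta\lesssim\log(T+t_0)\log\frac2\delta$. Almost sure convergence follows because $\delta$ is arbitrary.
\end{proof}

\end{document}
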